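\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Uniform bounds for the loss probability]{Perturbation bounds for the loss probability in $GI/GI/m/n$ queueing systems, uniform in size and load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P_{m,n}(A,B)$ be the loss probability of the $GI/GI/m/n$ queueing system with interarrival time distribution $A$ and service time distribution $B$. Let $A$ and $B$ be changed by at most $\epsilon$ in Kolmogorov's metric, within the classes of distributions whose coefficients of variation do not exceed $c_1$ and $c_2$. We prove that $P_{m,n}$ changes by at most $(c_1+c_2)\sqrt\epsilon+(4+c_1^2+c_2^2)\epsilon$, whatever the number of servers, the buffer and the load. The leading term is exact. The bound comes from a comparison inequality that requires only finite means. This inequality also gives a necessary and sufficient condition for loss probabilities to converge uniformly over all systems. When a moment of order greater than two is finite, it shows that $N$ observations determine the loss probabilities for all $m$, $n$ and server speeds at once, with error $O(N^{-1/2})$. Small loss probabilities are treated by adding servers. If, in addition, the nominal interarrival time has an exponential moment, the load is fixed and $\epsilon$ is small, then $O(m\sqrt\epsilon+\log(1/\alpha))$ spare servers keep the true loss probability below the nominal one plus $\alpha$.
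\end{abstract}
\maketitle

\section{Introduction}\label{s1}

A loss system is dimensioned from a model, and the distributions in the model are never exactly those of the real traffic. They are fitted to a finite sample, or taken to be exponential for the sake of a formula. The model is then used to compare many numbers of servers and many buffer sizes, often near the critical load. One therefore needs error bounds that do not deteriorate as the system grows.

Continuity of a fixed queueing model is known under quite general conditions, see e.g.\ Whitt \cite{W80}. Quantitative results for loss systems are more special. Van Dijk and Miyazawa \cite{DM} obtained error bounds for the $GI/GI/1/n$, $M/GI/m/n$ and $GI/M/m/n$ systems, so that with several servers one of the two distributions is exponential. Abramov \cite{A1} posed the problem of bounding the loss probability of a large system when a distribution is known only through two moments and its Kolmogorov distance from a given distribution. His approach goes through the root of Tak\'acs' equation and asymptotic formulae for a single server with one exponential distribution. Related continuity theorems for the $M/M/1/n$ system are in \cite{A2}. Confidence intervals for the $M/GI/1/n$ and $GI/M/1/n$ systems are built in \cite{A3} by a recursion in $n$, in which the statistical error enters at every step. We know of no earlier bound for the general $GI/GI/m/n$ system that is free of $m$, $n$ and the load.

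Here we take up the problem of \cite{A1} for this general system, with both distributions perturbed. The results of \cite{A1} are not used. There are $m\geq1$ servers and $n\geq0$ waiting places, and service is in order of arrival. Interarrival and service times form two independent i.i.d.\ sequences. Their distribution functions $A$ and $B$ belong to the class $\G$ of distribution functions on $[0,\infty)$ with finite positive mean. The means are denoted by $a$ and $b$, and the long-run fraction of lost customers by $P_{m,n}(A,B)$. Let $\G_c\subset\G$ consist of the distributions with coefficient of variation at most $c$, and let
$$\K(F,G)=\sup_{x\geq0}|F(x)-G(x)|$$
be Kolmogorov's metric.

Our main result (Theorem \ref{main}) is that, for all distributions in $\G$ and all $m$ and $n$,
\begin{equation}\label{1.1}
|P_{m,n}(A,B)-P_{m,n}(A',B')|\leq d_A(A')+d_B(B'),
\end{equation}
where
$$d_G(F)=\sum_{r=0}^\infty\E\sup_{y\geq S_r}|F(y)-G(y)|$$
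and $S_0=0,S_1,\ldots$ is a random walk with step distribution $G$. If $A,A'\in\G_{c_1}$, $B,B'\in\G_{c_2}$, $\K(A,A')\leq\epsilon$ and $\K(B,B')\leq\epsilon$, then
\begin{equation}\label{1.2}
|P_{m,n}(A,B)-P_{m,n}(A',B')|\leq(c_1+c_2)\sqrt\epsilon+(4+c_1^2+c_2^2)\epsilon.
\end{equation}
The coefficient $c_1+c_2$ is the best possible. The order $\sqrt\epsilon$ cannot be improved even when the perturbation preserves the first two moments, as it does in \cite{A1}.

These bounds do not come from stability of the stationary distribution, which can fail. Write $\delta_x$ for the unit mass at $x$, and take $m=1$, $n\geq1$ and $A=\delta_1$. For $B=\delta_1$ nobody waits. For $B'=(1-\epsilon)\delta_1+\epsilon\delta_2$, however small $\epsilon>0$ is, every admitted customer eventually takes the last waiting place.

Like the bounds of \cite{A1}, ours apply to the \textit{statistics} and to the \textit{continuity} of queueing systems. In statistics, the empirical distributions of $N$ observations give the loss probabilities for all $m$, $n$ and server speeds simultaneously. The mean of the maximal error is $O(N^{-1/2})$ if a moment of order greater than two is finite, and $O(\sqrt{\log N/N})$ if the variances are finite. In continuity, loss probabilities converge uniformly over all systems if and only if the perturbed distribution converges in Kolmogorov's metric and its mean converges. Thus the choice of this metric is dictated by the problem.

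An absolute error bound says little when the target loss probability is very small. No bound for the relative error is possible, as the example above shows. We ask instead how many spare servers compensate for the error in the model. For a perturbation of the service time within $\G_c$ and fixed $m$, $k$ and load, $k$ spare servers reduce the excess loss probability to $O(\epsilon^{(k+1)/2})$, and this exponent is exact. If both distributions are perturbed and the nominal interarrival time has an exponential moment, then at a fixed load the excess decays geometrically once $k$ exceeds a multiple of $m\sqrt\epsilon$.

The proofs deal out service times in the order in which services begin. This device, and the monotonicity properties of loss systems that follow from it, are known: see Sonderman \cite{So}, Whitt \cite{W81}, Smith and Whitt \cite{SW}, van Dijk, Tsoucas and Walrand \cite{DTW}, and Berger and Whitt \cite{BW}. Lemma \ref{greedy} is a version of those results. Artificial services have been used to bound multiserver queues, for instance by Gamarnik and Goldberg \cite{GG}. The new step is to compare distributions that are not ordered, by covering each excessively long time with a run of ordinary ones and showing that each added term costs at most one customer (Lemma \ref{cover}).

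Section \ref{s2} proves \eqref{1.1} and \eqref{1.2}. Section \ref{s3} treats the exactness of the bounds, spare servers and statistical estimation. Section \ref{s4} contains the continuity criterion and its quantitative form for the $M/M/m/n$ system.

\section{Comparison of loss systems with distributions of the class $\G$}\label{s2}

\subsection{A coupling of two distributions}

For $G\in\G$ put $\overline G=1-G$, let $\mathfrak g_1$ and $\mathfrak g_2$ be the first two moments, and define
$$U_G(y)=\sum_{r=0}^\infty\Prob\{S_r<y\}.$$
This is the expected number of steps that the walk needs to reach $y$. It vanishes for $y\leq0$, and $U_G(y)=1+\E U_G(y-S_1)$ for $y>0$. Lorden's inequality \cite{Lo} states that
\begin{equation}\label{lorden}
U_G(y)\leq\frac{y}{\mathfrak g_1}+\frac{\mathfrak g_2}{\mathfrak g_1^2},\qquad y\geq0.
\end{equation}
Hence, for a nonincreasing right-continuous function $\phi$ vanishing at infinity,
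\begin{equation}\label{phi}
\sum_{r=0}^\infty\E\phi(S_r)=\int_{(0,\infty)}U_G\dd(-\phi)
\leq\frac1{\mathfrak g_1}\int_0^\infty\phi(x)\dd x+\frac{\mathfrak g_2}{\mathfrak g_1^2}\phi(0).
\end{equation}
If $\mathfrak g_2=\infty$, then by the elementary renewal theorem both inequalities hold with the two coefficients replaced by a finite constant depending on $G$.

Fix an ordered pair $F,G\in\G$. The function
$$D(x)=\sup_{y\geq x}\big(F(y)-G(y)\big)^+$$
is nonincreasing and right-continuous, and $D\leq\overline G$. Let $\nu$ be the measure on $(0,\infty)$ with $\nu(x,\infty)=D(x)$, and put
$$\tau=\tau(F,G)=\int U_F\dd\nu,\qquad\eta=\eta(F,G)=\int U_G\dd\nu.$$
By \eqref{phi} both numbers are finite, and
\begin{equation}\label{td}
\tau(F,G)\leq d_F(G),\qquad\eta(F,G)\leq d_G(F).
\end{equation}

\begin{lem}\label{coupling}
There are random variables $X$ and $Y$ with distributions $F$ and $G$, and a mark $I\in\{0,1\}$, such that $\Prob\{I=1,\,Y\in\cdot\}=\nu$ and $X\geq Y$ on $\{I=0\}$.
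\end{lem}

\begin{proof}
For $x\leq y<x'$ we have $F(y)-G(y)\leq F(x')-G(x)\leq D(x')+G(x')-G(x)$. Thus $\nu(x,x']\leq G(x')-G(x)$, so $\nu$ has a density bounded by one with respect to $G$. Given $Y$, let $I=1$ with probability equal to this density. Then
$$\Prob\{(1-I)Y>x\}=\overline G(x)-D(x)\leq\overline F(x),\qquad x\geq0.$$
Therefore $X$ can be chosen with $X\geq(1-I)Y$.
\end{proof}

Suppose that $G\in\G_c$ and $\K(F,G)\leq\epsilon$. Then $\E I\leq\epsilon$, and the Cauchy--Schwarz inequality gives $\E YI\leq\mathfrak g_1(\epsilon+c\sqrt\epsilon)$. By \eqref{lorden},
\begin{equation}\label{omega}
\eta\leq\frac{\E YI}{\mathfrak g_1}+(1+c^2)\E I\leq\omega_c(\epsilon):=c\sqrt\epsilon+(2+c^2)\epsilon,
\qquad\E X\geq\big(1-\omega_c(\epsilon)\big)\E Y.
\end{equation}

Put $X_0=X$, and let $X_1,X_2,\ldots$ be further independent variables with distribution $F$. Define
$$\kappa=I\cdot\min\{r\geq1:X_1+\dots+X_r\geq Y\}.$$
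We call $(X_0,\ldots,X_\kappa)$ a \textit{block}. Its total length $\Theta$ and its number of terms satisfy
\begin{equation}\label{block}
\Theta\geq Y,\qquad\E(1+\kappa)=1+\tau.
\end{equation}

The following elementary fact will be used repeatedly.

\smallskip
(S) \textit{Let variables be drawn one after another, each having conditional distribution $F$ given some initial information and everything drawn before it. Then they are i.i.d.\ and independent of the initial information.}
\smallskip

For example, independent blocks written one after another form an i.i.d.\ sequence with distribution $F$. Also, the law of a queueing process is the same whether service times are attached to the arrivals or dealt out as services begin.

\subsection{Two sample path lemmas}

Let $0\leq t_1\leq t_2\leq\cdots$ be arrival epochs tending to infinity, and let $s_j\geq0$ be the service time of the $j$th admitted customer. Simultaneous arrivals are examined in the order of their indices, and a customer whose service ends at $t$ is not present at $t$. The system starts empty. The index $i_j$ of the $j$th admitted arrival and the start $\sigma_j$ of its service are given by $i_0=0$ and
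\begin{equation}\label{rec}
i_j=\min\{i>i_{j-1}:t_i\geq w_{j-n}\},\qquad\sigma_j=\max\{t_{i_j},w_j\}.
\end{equation}
Here $w_j$ is the $m$th largest of the numbers $\sigma_l+s_l$, $l<j$, and $w_j=-\infty$ for $j\leq m$. The sequences $w_j$ and $\sigma_j$ are nondecreasing. Let $M(i)$ be the number of customers admitted among the first $i$ arrivals, and $M[t]$ the number admitted up to time $t$.

The first lemma says that nothing is gained by rejecting customers voluntarily, by delaying service, or by shortening interarrival times.

\begin{lem}\label{greedy}
Let $t_i'$ be arrival epochs for which $e_i=t_i-t_i'$ is nondecreasing. Let $i_1'<i_2'<\cdots$ and $\sigma_1'\leq\sigma_2'\leq\cdots$ satisfy
\begin{equation}\label{feas}
t'_{i_j'}\geq w'_{j-n},\qquad\sigma_j'\geq\max\{t'_{i_j'},w_j'\},
\end{equation}
where $w_j'$ is the $m$th largest of $\sigma_l'+s_l$, $l<j$. Then $i_j\leq i_j'$ for all $j$.
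\end{lem}

\begin{proof}
The indices $r_j=\min\{i\geq i_j':t_i'\geq\sigma_j'\}$ are nondecreasing. We show by induction that $i_j\leq i_j'$ and $\sigma_j\leq\sigma_j'+e_{r_j}$. If $l<j$ and $\sigma_l'+s_l\leq t'_{i_j'}$, then $r_l\leq i_j'$, and so $\sigma_l+s_l\leq t_{i_j'}$. The first condition in \eqref{feas} therefore gives $t_{i_j'}\geq w_{j-n}$. Since $i_j'>i_{j-1}$, we get $i_j\leq i_j'$. Finally, $t_{i_j}\leq t'_{i_j'}+e_{r_j}$ and $w_j\leq w_j'+e_{r_j}$, whence $\sigma_j\leq\sigma_j'+e_{r_j}$.
\end{proof}

For the second lemma, consider a system $\Sigma$ with any number of servers and $n$ waiting places. Consider also intervals $[u_l,u_l+x_l)$, where $x_l\geq0$ and $u_1\leq u_2\leq\cdots\to\infty$. Assume that each service of $\Sigma$ has its own \textit{main} interval, which begins when that service begins. The remaining intervals are called \textit{extra}, and $H(t)$ is the number of them begun up to time $t$.

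\begin{lem}\label{cover}
Assume that each instant at which all servers of $\Sigma$ are busy lies in at least $m$ of the intervals. Let $\Sigma'$ have the same arrivals, $m$ servers, $n$ waiting places and service times $x_1,x_2,\ldots$. Then
$$M'[t]\leq M[t]+H(t),\qquad t\geq0,$$
where primes refer to $\Sigma'$.
\end{lem}

\begin{proof}
Let $J(t)$ be the number of services begun in $\Sigma$ up to time $t$, so that $L(t)=J(t)+H(t)$ intervals have begun. We prove by induction on $l$ that
\begin{equation}\label{ind}
l\leq M(i_l')+H(t_{i_l'}),\qquad u_l\leq\sigma_l'.
\end{equation}
The first of these inequalities implies the lemma. Assume both for all smaller indices. Then
\begin{equation}\label{key}
w'_{L(t)+1}>t\quad\text{if all servers of $\Sigma$ are busy at $t$ and }L(t)<l.
\end{equation}
Indeed, there are $m$ indices $r\leq L(t)$ with $\sigma_r'+x_r\geq u_r+x_r>t$.

If $\Sigma$ admits arrival $i_l'$, then $M(i_l')\geq M(i_{l-1}')+1$, and the first inequality in \eqref{ind} follows. If $\Sigma$ loses it, then at $t=t_{i_l'}$ all servers of $\Sigma$ are busy and $M(i_l')=J(t)+n$. Failure of the inequality would mean $l>L(t)+n$. Then \eqref{key} would give $w'_{l-n}>t$, contrary to \eqref{rec}.

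Now put $t=\sigma_l'$ and suppose that $u_l>t$. Then $L(t)<l\leq M(i_l')+H(t)$, so $J(t)<M(i_l')$. Thus somebody is waiting in $\Sigma$ at time $t$, and all its servers are busy. By \eqref{key}, $w_l'>t=\sigma_l'$, which again contradicts \eqref{rec}.
\end{proof}

\subsection{The main inequality}

From now on the $t_i$ are partial sums of independent interarrival times with distribution $A$, and the $s_j$ are independent with distribution $B$.

We first check that the loss probability is always defined. The customers admitted after the $i$th arrival satisfy \eqref{feas} for a system that starts empty, with arrivals $t_{i+1},t_{i+2},\ldots$ and service times $s_{M(i)+1},s_{M(i)+2},\ldots$. The event $\{M(i)=j\}$ depends only on $t_1,\ldots,t_i$ and $s_1,\ldots,s_j$, so up to a time shift that system is a copy of the original one. By Lemma \ref{greedy}, $\E M(i)$ is subadditive. Hence
\begin{equation}\label{q}
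q_{m,n}(A,B):=\lim_{i\to\infty}\frac{\E M(i)}i=\inf_i\frac{\E M(i)}i=a\lim_{t\to\infty}\frac{\E M[t]}t
\end{equation}
exists. The last equality follows from $|M(i)-M(i')|\leq|i-i'|$ and the $L^1$ law of large numbers for renewal processes. We put $P_{m,n}=1-q_{m,n}$. For an ergodic system this is the usual stationary loss probability.

If $m=1$ and $n=0$, the admitted indices form a renewal sequence. Thus
\begin{equation}\label{q10}
\frac1{q_{1,0}(A,B)}=1+\sum_{r=1}^\infty\E\overline B(t_r),\qquad\frac1{q_{1,0}(A,\delta_y)}=U_A(y)\quad(y>0).
\end{equation}

\textit{Change of the interarrival distribution.} Build a renewal stream with distribution $F$ from independent blocks, and let $T_i$ be the number of arrivals in the first $i$ blocks. First reject all arrivals except those that close a block. Then shorten each remaining interarrival time $\Theta$ to $Y$. By Lemma \ref{greedy}, neither operation increases the number admitted. The resulting stream has distribution $G$, so $M_F(T_i)\geq M_G(i)$ in an obvious notation. By \eqref{block}, $T_i/i\to1+\tau$ in $L^1$. Therefore
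\begin{equation}\label{arr}
q_{m,n}(G,B)\leq(1+\tau)\,q_{m,n}(F,B).
\end{equation}

\textit{Change of the service distribution.} Let $\Sigma$ have $m$ servers. Give its $j$th admitted customer an independent block, and let the corresponding $Y_j$ be the service time. Starting from $\sigma_j$, lay the terms of the block end to end as intervals, the first of them being the main one. They cover $[\sigma_j,\sigma_j+Y_j)$, so Lemma \ref{cover} applies.

Given the arrivals, the lengths can be drawn in the order of the left endpoints, with $(Y_j,I_j)$ drawn together with the main length. Indeed, $\sigma_{j+1}$ is known once $Y_1,\ldots,Y_j$ are known, and whether a block continues is known once its previous terms are drawn. By (S), the lengths in this order are i.i.d.\ with distribution $F$ and independent of the arrivals. So $\Sigma'$ is a $GI/GI/m/n$ system with service distribution $F$.

The event $\{M[t]\geq j\}$ is independent of the $j$th block. Hence $\E H(t)\leq\tau\E M[t]$, and
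\begin{equation}\label{ser}
q_{m,n}(A,F)\leq(1+\tau)\,q_{m,n}(A,G).
\end{equation}

By \eqref{q10}, a special case of \eqref{arr} is $U_F\leq(1+\tau)U_G$. Integration with respect to $\nu$ gives $\tau/(1+\tau)\leq\eta$. Thus \eqref{arr} and \eqref{ser} yield
\begin{equation}\label{one}
\begin{aligned}
P_{m,n}(F,B)-P_{m,n}(G,B)&\leq\min\{\tau(F,G),\eta(F,G)\},\\
P_{m,n}(A,G)-P_{m,n}(A,F)&\leq\min\{\tau(F,G),\eta(F,G)\}.
\end{aligned}
\end{equation}
By \eqref{td}, both $\tau(A,A')$ and $\eta(A',A)$ are at most $d_A(A')$. By \eqref{omega}, both $\eta(A,A')$ and $\eta(A',A)$ are at most $\omega_c(\epsilon)$ when $A,A'\in\G_c$ and $\K(A,A')\leq\epsilon$. The same holds for $B$ and $B'$. Changing one distribution at a time and using \eqref{one} in both orders, we obtain the main theorem.

\begin{thm}\label{main}
For all $A,A',B,B'\in\G$, $m\geq1$ and $n\geq0$,
$$|P_{m,n}(A,B)-P_{m,n}(A',B')|\leq d_A(A')+d_B(B').$$
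If $A,A'\in\G_{c_1}$, $B,B'\in\G_{c_2}$, $\K(A,A')\leq\epsilon$ and $\K(B,B')\leq\epsilon$, then
$$|P_{m,n}(A,B)-P_{m,n}(A',B')|\leq(c_1+c_2)\sqrt\epsilon+(4+c_1^2+c_2^2)\epsilon.$$
\end{thm}

\begin{rem}
The inequality $\E M'[t]\leq(1+\tau)\E M[t]$ behind \eqref{ser} was proved conditionally on the arrivals. It therefore holds at every finite $t$ for any arrival stream independent of the service times, including time-varying, correlated and batch streams.
\end{rem}

\section{Bounds for loss probabilities in large queueing systems}\label{s3}

\subsection{Exactness of the bounds}

We use two standard facts about a single server:
\begin{equation}\label{fluid}
P_{1,n}(A,B)\geq1-\frac ab,\qquad\lim_{n\to\infty}P_{1,n}(A,B)=0\quad\text{if }b<a.
\end{equation}
The first holds because services are completed at rate at most $1/b$. For the second, attach service times to the arrivals. The number of customers is then at most that in the stable queue with an infinite buffer.

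Let $G_c=(1-\epsilon)\delta_1+\epsilon\delta_{1+c/\sqrt\epsilon}$. This distribution belongs to $\G_c$ and has mean $1+c\sqrt\epsilon$. Put $\beta=1+c_1\sqrt\epsilon-\epsilon$. For $A'=G_{c_1}$ and $B'=\delta_\beta$ the loss probability vanishes as $n\to\infty$. For $A=\delta_1$ and $B(x)=G_{c_2}(x/\beta)$ it is at least
$$1-\frac1{\beta(1+c_2\sqrt\epsilon)}=(c_1+c_2)\sqrt\epsilon+O(\epsilon).$$

This example changes the means. To preserve two moments, fix $c>0$, put $\xi=\epsilon/2$, and let
$$B=(1-3\xi)\delta_\beta+3\xi\delta_{\beta+2x},\qquad
B'=(1-4\xi)\delta_\beta+3\xi\delta_{\beta+x}+\xi\delta_{\beta+3x},$$
where now $(12\xi-36\xi^2)x^2=c^2$ and $\beta=1-6\xi x$. For small $\epsilon$ we have $0<\beta<1<x$. Both distributions have mean $1$ and variance $c^2$, and $\K(B,B')=\epsilon$. Take $A=\delta_2$, $m=1$ and $n=\lceil x\rceil$.

During a service of length $\beta+3x$ at least $3x/2-1$ customers arrive, and at most $n$ of them are admitted. So $P'=P_{1,n}(A,B')$ satisfies $P'\geq(1-P')\xi(x/2-2)$, which gives $P'\geq(1+o(1))c\sqrt{\epsilon/96}$.

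Under $B$, the loss of customer $i$ implies that customer $i-n-1$ has sojourn time greater than $2(n+1)>\beta+2x$ in the queue with an infinite buffer. That sojourn time equals $\max_{r\geq1}\{r\beta+2xj_r-2(r-1)\}$, where $j_r$ counts the long services among this customer and the $r-1$ preceding ones. Hence, for some $j\geq2$, there are $j$ long services among the last $\lfloor2xj\rfloor$ of these customers. Therefore
$$P_{1,n}(A,B)\leq\sum_{j\geq2}\frac{(2xj)^j(3\xi)^j}{j!}\leq\sum_{j\geq2}(6\mathrm e\xi x)^j=O(\epsilon).$$
The two examples prove the following.

\begin{prop}\label{sharp}
As $\epsilon\to0$, the supremum of the left-hand side of \eqref{1.2} over all admissible distributions and all $m,n$ is $(c_1+c_2)\sqrt\epsilon+O(\epsilon)$. If $c_2>0$ and $\epsilon$ is small, the supremum is at least $c_2\sqrt\epsilon/10$ even under the restrictions that $A=A'$ and that $B$ and $B'$ have the same first two moments.
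\end{prop}

\subsection{Spare servers for an unknown service time distribution}

Let $F$ be the nominal and $G$ the true service distribution, and fix $\ell>0$. Let $\Sigma$ have $m+k$ servers, $k\geq0$. Give its admitted customers independent triples $(X_j,Y_j,I_j)$ from Lemma \ref{coupling}. Customer $j$ is served for time $Y_j$ by the free server with the lowest number, and has the main interval $[\sigma_j,\sigma_j+X_j)$. The customer is \textit{marked} if $I_j=1$.

Divide time into cells $[T-\ell,T)$, $T=\ell,2\ell,\ldots$. Within a cell, call a server \textit{spoiled} from the first instant of the cell at which it serves a marked customer. Let $Z$ be the number of servers spoiled in the cell. Each time a server beyond the first $k$ becomes spoiled, lay extra intervals with independent lengths distributed as $F$ end to end from that instant, until $T$ is reached.

Suppose that all servers are busy at time $t$ and $z$ of them are spoiled. Then $t$ lies in at least $m+k-z$ main intervals and $(z-k)^+$ extra ones, so Lemma \ref{cover} applies. The construction does not look ahead, and (S) shows again that $\Sigma'$ has i.i.d.\ service times with distribution $F$, independent of the arrivals. Since $(Z-k)^+\leq\binom Z{k+1}$, the expected number of extra intervals begun in a cell is at most
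\begin{equation}\label{cell}
U_F(\ell)\,\E\binom Z{k+1}.
\end{equation}
The servers interact through the queue, but this moment can be bounded as though they were independent.

\begin{lem}\label{indep}
Let $p=\int U_G(y+\ell)\,\nu(\mathrm dy)$. The probability that $k+1$ given servers are all spoiled in a given cell is at most $p^{k+1}$.
\end{lem}

\begin{proof}
Call a customer a \textit{hit} if it is marked and its service meets $[T-\ell,T)$. A customer starting at time $T-r$ is a hit with conditional probability $\varphi(r)=\nu\{y:y+\ell>r\}$ for $r>0$, and $\varphi(r)=0$ for $r\leq0$. The function
$$V(r)=\int U_G(\min\{r,y+\ell\})\,\nu(\mathrm dy)$$
is nondecreasing and bounded by $p$. It satisfies
\begin{equation}\label{super}
\varphi(r)+\E V(r-Y)\leq V(r).
\end{equation}
For $r\leq0$ both sides vanish. For $r>0$, use the renewal equation for $U_G$ on $\{y+\ell>r\}$ and the monotonicity of $U_G$ on the complement.

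For a server $e$, let $\zeta_e(j)$ be the time at which it finishes its share of the first $j$ admitted customers, with $\zeta_e(j)=0$ if it has none. Let $W_e(j)$ be the number of hits in that share plus $V(T-\zeta_e(j))$. The server $e$ of customer $j$ and the time $\sigma_j\geq\zeta_e(j-1)$ are determined by the arrivals and the first $j-1$ triples. At step $j$ only this $W_e$ changes, and by \eqref{super} it does not increase in conditional mean. So the product of the $W_e(j)$ over the given servers is a nonnegative supermartingale with initial value at most $p^{k+1}$. If all these servers are spoiled, the product is eventually at least one.
\end{proof}

Lemma \ref{cover}, \eqref{q}, \eqref{cell} and Lemma \ref{indep} give, for all $A,F,G\in\G$,
\begin{equation}\label{spare0}
P_{m+k,n}(A,G)\leq P_{m,n}(A,F)+\frac{aU_F(\ell)}\ell\binom{m+k}{k+1}p^{k+1}.
\end{equation}
Now let $F=B$ and $G=B'$ belong to $\G_c$, with $\K(B,B')\leq\epsilon$ and $\omega=\omega_c(\epsilon)\leq1/2$. By \eqref{omega}, used in both orders, their means satisfy $b/2\leq b'\leq2b$. Choose $\ell=b$. Then \eqref{lorden} and \eqref{omega} give $U_B(b)\leq2+c^2$ and $p\leq\omega+2\epsilon\leq2\omega$. This proves the next theorem.

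\begin{thm}\label{spareB}
Let $A\in\G$, $B,B'\in\G_c$, $\K(B,B')\leq\epsilon$ and $\omega_c(\epsilon)\leq1/2$. Then for all $m\geq1$ and $n,k\geq0$,
$$P_{m+k,n}(A,B')\leq P_{m,n}(A,B)+(2+c^2)\frac ab\binom{m+k}{k+1}\big(2\omega_c(\epsilon)\big)^{k+1}.$$
\end{thm}

\begin{rem}\label{need}
Take $A=\delta_{1/m}$ and $B=\delta_1$, so that $P_{m,0}(A,B)=0$. Let $c>0$, let $\epsilon$ be so small that $y=\lfloor c/(2\sqrt\epsilon)\rfloor\geq1$, and put $B'=(1-\epsilon)\delta_1+\epsilon\delta_{2y}\in\G_c$. Suppose that more than $k$ of the first $my$ arrivals are long. With $m+k$ servers the first $k+1$ long ones are admitted, and they stay throughout $(y,2y]$. The other servers accept at most $(m-1)y$ of the $my$ arrivals in this interval. The infimum in \eqref{q}, with $i=2my$, gives
$$P_{m+k,0}(A,B')\geq\frac1{2m}\Prob\{\mathrm{Bin}(my,\epsilon)>k\}.$$
Hence the order $\epsilon^{(k+1)/2}$ in Theorem \ref{spareB} is exact for fixed $m$ and $k$. Moreover, a loss probability below $1/(4m)$ requires $k\geq\lfloor my\epsilon\rfloor$, and $my\epsilon\sim cm\sqrt\epsilon/2$ as $\epsilon\to0$.
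\end{rem}

\subsection{Spare servers when both distributions are unknown}

\begin{lem}\label{spareA}
Let $A\in\G$ have a finite exponential moment. There are positive constants $C,\gamma,\epsilon_0$, depending only on $A$, such that for $A',B\in\G$ with $\K(A,A')\leq\epsilon\leq\epsilon_0$ and all $m,n,k$,
$$P_{m+k,n}(A',B)\leq P_{m,n}(A,B)+C\sqrt\epsilon\,\exp\{C\sqrt\epsilon\,b/a-\gamma k\}.$$
\end{lem}

\begin{proof}
Build the true stream from blocks with $F=A'$ and $G=A$. Send the arrivals that close a block to a system with $m$ servers and $n$ waiting places. Call the other $\kappa$ arrivals of each block \textit{exceptional}, and send them to $k$ servers without a buffer.

Deal out service times to both systems from one sequence, in the order in which services begin. List all admitted indices $i_j'$, and separately all starting times $\sigma_j'$, in increasing order. Then $\sigma_j'\geq t_{i_j'}$. Each service begins on a free server, so $\sigma_j'\geq w_j'$, where $w_j'$ is computed for $m+k$ servers. At most $n$ customers wait, so $t_{i_j'}\geq\sigma'_{j-n}\geq w'_{j-n}$ for $j>n$. Thus \eqref{feas} holds, and the pooled system loses no more customers than the two systems together.

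By Lemma \ref{greedy} and $\Theta\geq Y$, the first system has loss probability at most $P_{m,n}(A,B)$. Each block contains at least one arrival. It therefore suffices to bound the expected number of exceptional customers lost in a block.

Choose $h,u>0$ with $\overline A(h)\geq2u$, and let $\epsilon\leq u$, so that $\overline{A'}(h)\geq u$. Given $Y$ and $I$, the number $\kappa$ is stochastically at most a sum of $\lceil Y/h\rceil$ independent geometric variables with generating function $\psi(z)=uz/(1-(1-u)z)$. Fix $z>1$ so close to $1$ that $(1-u)z<1$ and $C_0^2=\E\psi(z)^{2+2Y/h}<\infty$. By the Cauchy--Schwarz inequality,
$$\theta:=\E Iz^\kappa\leq C_0\sqrt\epsilon.$$
Choose $\epsilon_0\leq u$ such that $C_0\sqrt{\epsilon_0}\leq u$.

By (S) we may now attach service times to the exceptional arrivals. Let $Q$ be the number of those from earlier blocks that would be in service at the beginning of the current block if none had been lost. It is independent of the current block, in which at most $I(Q+\kappa-k)^+$ exceptional customers are lost. Since $x^+\leq z^x/\log z$, the expected number lost is at most
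\begin{equation}\label{exc}
\theta z^{-k}\,\E z^Q/\log z.
\end{equation}

Number the earlier blocks backwards, and put $v_r=\Theta_1+\dots+\Theta_r$, $v_0=0$. Conditioning on the blocks and using convexity, we get
$$\E z^Q\leq\E\prod_r\big(1+(z-1)\overline B(v_{r-1})\big)^{\kappa_r}\leq\E\prod_r\big(1+I_rz^{\kappa_r}\overline B(v_{r-1})\big).$$
With $\overline B=1$ on the negative half-line, define
$$\Phi(v)=\exp\Big\{\frac\theta{uh}\int_v^\infty\overline B(x-h)\dd x\Big\}\geq1.$$
The ratio $\Phi(v+\Theta)/\Phi(v)$ is at most $1$. It is at most $\exp\{-\theta\overline B(v)/u\}$ on the event $\{\Theta>h\}$, which has probability at least $2u$. Since $1-\mathrm e^{-x}\geq x/2$ on $[0,1]$,
$$\E\big(1+Iz^\kappa\overline B(v)\big)\frac{\Phi(v+\Theta)}{\Phi(v)}\leq\theta\overline B(v)+1-2u\big(1-\mathrm e^{-\theta\overline B(v)/u}\big)\leq1.$$
Iteration gives $\E z^Q\leq\Phi(0)=\exp\{\theta(h+b)/(uh)\}$. Substitution into \eqref{exc} proves the lemma, with $\gamma=\log z$.
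\end{proof}

To change both distributions, use $j=\lfloor k/2\rfloor$ spare servers to pass from $B$ to $B'$ by Theorem \ref{spareB}. If $\omega=\omega_c(\epsilon)\leq1/8$, the negative binomial series gives
$$\binom{m+j}{j+1}(2\omega)^{j+1}\leq2^{-j-1}\big((1-4\omega)^{-m}-1\big)\leq4\omega m\,\mathrm e^{8\omega m}\,2^{-j}.$$
Use the other $k-j$ servers to pass from $A$ to $A'$ by Lemma \ref{spareA}, recalling that $b'\leq2b$. Adding the two errors, we obtain the following result.

\begin{thm}\label{spare}
Let $A\in\G$ have a finite exponential moment, and let $c\geq0$. There are positive constants $C,\gamma,\epsilon_0$, depending only on $A$ and $c$, with the following property. If $A'\in\G$, $B,B'\in\G_c$, and both $\K(A,A')$ and $\K(B,B')$ are at most $\epsilon\leq\epsilon_0$, then for all $m\geq1$ and $n,k\geq0$,
$$P_{m+k,n}(A',B')\leq P_{m,n}(A,B)+C\sqrt\epsilon\,\Big(1+\frac1\rho\Big)\exp\big\{C(1+\rho)m\sqrt\epsilon-\gamma k\big\},$$
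where $\rho=b/(ma)$ is the nominal load.
\end{thm}

At a fixed load, the last term is below $\alpha\leq1/2$ for some $k=O(m\sqrt\epsilon+\log(1/\alpha))$, whatever the buffer. By Remark \ref{need}, the term $m\sqrt\epsilon$ cannot be omitted. Only the nominal interarrival distribution needs a light tail, and we do not know whether this assumption can be removed.

\subsection{Estimation from empirical distributions}

Let $G\in\G$ be the distribution of a positive random variable with finite variance, and let $G_N$ be the empirical distribution of $N$ independent observations. Massart's inequality \cite{Ma},
$$\Prob\{\K(G_N,G)>\epsilon\}\leq2\mathrm e^{-2N\epsilon^2},$$
implies $\E\K(G_N,G)\leq\sqrt{\pi/(2N)}$. Let $N_x$ be the number of observations exceeding $x$. Applying the last bound to these observations, conditionally on $N_x$, we obtain
$$N\,\E\sup_{y\geq x}|G_N(y)-G(y)|\leq\E\sqrt{\pi N_x/2}+\E|N_x-N\overline G(x)|\leq3\sqrt{N\overline G(x)}.$$
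The expected supremum is also at most $2\overline G(x)$. Put $\chi=\mathfrak g_2/\mathfrak g_1^2\geq1$. By \eqref{phi},
$$\E d_G(G_N)\leq\frac{3\chi}{\sqrt N}+\frac3{\mathfrak g_1}\int_0^\infty\min\Big\{\sqrt{\overline G(x)/N},\,\overline G(x)\Big\}\dd x.$$
To estimate the integral by two moments, take $\mathfrak g_1=1$ and split it at $1$ and $\sqrt N$. We have $\int_0^\infty x\overline G(x)\dd x=\chi/2$. With the Cauchy--Schwarz inequality for the middle part, the three parts are at most $N^{-1/2}$ times $1$, $\frac12\sqrt{\chi\log N}$ and $\chi/2$. So $\E d_G(G_N)\leq3\Lambda_N(G)/\sqrt N$, where
$$\Lambda_N(G)=\min\Big\{\chi+\frac1{\mathfrak g_1}\int_0^\infty\sqrt{\overline G(x)}\dd x,\ \ \frac52\chi+\frac12\sqrt{\chi\log N}\Big\}.$$
The integral here is familiar from the empirical Wasserstein distance \cite{BGM}. It is finite if $G$ has a finite moment of order greater than two.

Let $B^v(x)=B(vx)$ be the service distribution for servers of speed $v>0$. The quantity $d_B(B_N)$ does not change when both distributions are rescaled, so Theorem \ref{main} gives the following.

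\begin{thm}\label{stat}
Let $A$ and $B$ be distributions of positive random variables with finite variances. Then
$$\Delta_N:=\sup_{m,n,v}|P_{m,n}(A_N,B_N^v)-P_{m,n}(A,B^v)|\leq d_A(A_N)+d_B(B_N),$$
and the expectation of the right-hand side is at most
$$\frac3{\sqrt N}\big(\Lambda_N(A)+\Lambda_N(B)\big).$$
\end{thm}

\begin{rem}
No estimator improves on the order $N^{-1/2}$, since for Poisson arrivals $P_{1,0}=b/(a+b)$, and the problem contains the estimation of a mean. We do not know whether the factor $\sqrt{\log N}$ is needed when only two moments are finite.

If $A$ and $B$ are known to be supported by $[0,x_0]$, apply \eqref{1.1} with the empirical distributions in the role of $A$ and $B$. With probability at least $1-4\mathrm e^{-2N\epsilon^2}$,
$$\Delta_N\leq\epsilon\big(U_{A_N}(x_0)+U_{B_N}(x_0)\big).$$
This confidence band is computed from the data and covers all $m$, $n$ and $v$ together.
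\end{rem}

\section{Continuity of the loss probability in the $GI/GI/m/n$ queueing system}\label{s4}

\subsection{A necessary and sufficient condition}

Weak convergence is not sufficient for continuity: $P_{1,0}(\delta_1,\delta_1)=0$, whereas $P_{1,0}(\delta_1,\delta_{1+h})=1/2$ for $0<h\leq1$. The exact condition for uniform convergence is the same for both input distributions.

\begin{thm}\label{iff}
For $G,G_1,G_2,\ldots\in\G$ the following are equivalent as $j\to\infty$:

{\rm(i)} $\K(G_j,G)\to0$, and the mean of $G_j$ tends to that of $G$;

{\rm(ii)} $\sup_{m,n}\sup_{B\in\G}|P_{m,n}(G_j,B)-P_{m,n}(G,B)|\to0$;

{\rm(iii)} $\sup_{m,n}\sup_{A\in\G}|P_{m,n}(A,G_j)-P_{m,n}(A,G)|\to0$.
\end{thm}

\begin{proof}
Assume (i), and put $\epsilon_j=\K(G_j,G)$. The function $\phi_j(x)=\sup_{y\geq x}|G_j(y)-G(y)|$ is at most $\min\{\epsilon_j,\overline G(x)+\overline G_j(x)\}$. Hence
$$\int_0^\infty\phi_j\dd x\leq\int_0^\infty\min\{\epsilon_j,2\overline G\}\dd x+\int_0^\infty|\overline G_j-\overline G|\dd x\to0$$
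by dominated convergence and Scheff\'e's lemma. By \eqref{phi} and the sentence following it, $d_G(G_j)\to0$. Theorem \ref{main} gives (ii) and (iii).

Conversely, assume (ii) or (iii). Suppose that along a subsequence the means of $G_j$ are all at least $\mathfrak g_1+2h$, or all at most $\mathfrak g_1-2h$, where $h>0$. Take $m=1$, and take $\delta_{\mathfrak g_1+h}$ or $\delta_{\mathfrak g_1-h}$, respectively, as the other distribution. One of the two compared systems has load below one, while the load of the other exceeds one by a fixed amount. Letting $n\to\infty$ in \eqref{fluid} gives a contradiction. So the means converge.

Under (ii), formula \eqref{q10} shows that $U_{G_j}\to U_G$ uniformly on bounded intervals. The corresponding measures satisfy
$$G_j-G=(\delta_0-G_j)*(\delta_0-G)*(U_{G_j}-U_G).$$
Hence $G_j\to G$ uniformly on bounded intervals, and therefore on $[0,\infty)$.

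Under (iii), take $A=\frac14\delta_t+\frac34\delta_L$ in \eqref{q10} and let $L\to\infty$. Then $1/q_{1,0}(A,G)$ tends to $1+\sum_{r\geq1}4^{-r}\overline G(rt)\in[1,4/3]$, and similarly for $G_j$. Consequently,
$$\Big(\frac14-\frac1{12}\Big)\K(G_j,G)\leq\sup_{t>0}\Big|\sum_{r\geq1}4^{-r}\big(\overline G_j(rt)-\overline G(rt)\big)\Big|\to0.$$
In both cases (i) follows.
\end{proof}

\subsection{The $M/M/m/n$ queueing system}

Near the exponential distribution $E_\lambda(x)=1-\mathrm e^{-\lambda x}$, the square root in \eqref{1.2} can be replaced by an almost linear function, and no variance is needed.

Take $\lambda=1$, and let $G$ have mean $1$ and satisfy $\K(G,E_1)\leq\epsilon\leq1$. With $x_0=\log(1/\epsilon)$,
$$\int_{x_0}^\infty\overline G(x)\dd x=1-\int_0^{x_0}\overline G(x)\dd x\leq\epsilon(1+x_0).$$
The function $\phi(x)=\sup_{y\geq x}|G(y)-E_1(y)|$ is at most $\epsilon$, and also at most $\mathrm e^{-x}+\overline G(x)$. Since $U_{E_1}(y)=1+y$ for $y>0$, the equality in \eqref{phi} gives
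$$d_{E_1}(G)=\phi(0)+\int_0^\infty\phi(x)\dd x\leq\epsilon(3+2x_0).$$
By Sevastyanov's theorem \cite{Se}, $P_{m,0}(E_\lambda,B)$ is given by Erlang's loss formula with offered load $\lambda b$, for every $B\in\G$. Theorem \ref{main} now yields our last statement.

\begin{prop}
Let $A$ and $B$ have means $1/\lambda$ and $1/\mu$, and let $\K(A,E_\lambda)\leq\epsilon$, where $0<\epsilon\leq1$. Then for every $m$, the loss probability $P_{m,0}(A,B)$ differs from Erlang's loss formula by at most $\epsilon(3+2\log(1/\epsilon))$. If also $\K(B,E_\mu)\leq\epsilon$, then for all $m$ and $n$,
$$|P_{m,n}(A,B)-P_{m,n}(E_\lambda,E_\mu)|\leq2\epsilon\Big(3+2\log\frac1\epsilon\Big).$$
\end{prop}

\end{document}
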